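# Intractable Agreement and Persistent Oscillations on Fixed Connected Graphs in the Presence of Subcritical Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask which value is agreed upon in the binary consensus model of Liu, Yadav, Sehgal, Olson, Liu and Elia. Each agent of an undirected graph takes the sign of its neighborhood average plus a noise uniform on $[-\eta,\eta]$. For $\eta=0$ and $\eta=1$, the probability of each consensus can be computed in polynomial time. We prove that for every fixed $\eta\in(0,1)$, predicting the consensus from the graph and the initial state is PSPACE-hard, and PSPACE-complete if $\eta$ is rational. This holds even if the degrees are bounded by a constant depending on $\eta$, agreement is reached from every initial state, and one outcome is almost certain. For the same noise levels and any periodic binary sequence, we construct a two-dimensional periodic graph and an initial state for which one agent follows the sequence, with arbitrarily small error probability at each late time. Both results rest on a construction in which noise makes undirected edges transmit in one direction. The graphs are specially designed, and their degrees are too large to satisfy the agreement condition of Liu *et al*.

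## 1. Introduction

A group of agents is in agreement when all of them hold the same value. Given an update rule, one would like to know whether agreement will be reached, and on which value. For linear rules, a conserved quantity usually answers the second question.

Liu *et al* [1] proposed a nonlinear rule in which each agent takes the sign of a noisy average over its neighborhood. On a fixed connected graph whose largest neighborhood has $D$ nodes, they proved agreement for noise levels $\eta\in(1-2/D,1]$ and disagreement for $\eta>1$. They contrasted the simplicity of the model with the NP-completeness of Ising problems. They also noted that the sum of the values is not conserved, and suggested looking for another invariant.

The two ends of the interval $0\le\eta\le1$ are well understood. At $\eta=1$ the rule is the synchronous voter model. Hassin and Peleg [2] showed that the probability of agreeing on $+1$ is then the degree-weighted initial share of $+1$s. At $\eta=0$ the rule is majority dynamics. Goles and coauthors [3], [4] showed that it enters a cycle of length at most two after polynomially many steps. Prediction is therefore in P, and it is P-complete on lattices [5], [6]. The period-two property extends to infinite graphs of bounded degree and subexponential growth [7], [8].

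Richer behavior is known when a direction is built into the model. Goles *et al* [9] proved PSPACE-completeness for majority dynamics with a designed update schedule. Chistikov *et al* [10] proved it for directed graphs, and Ibsen-Jensen *et al* [11] for fixation in evolutionary games with designed payoffs. Toom's one-sided majority rule is stable under noise [12], [13], and Bennett *et al* [14] used such rules to stabilize oscillations. It is also known that a ratchet can extract directed motion from unbiased nonequilibrium noise [15]. Stahl *et al* [16] recently used ratchets and pumps, with Hamiltonians designed for the purpose, to simulate cellular automata.

In this paper, we ask whether the agreed value remains predictable between the two easy noise levels. In the worst case it does not. For every fixed $\eta\in(0,1)$, the prediction is PSPACE-hard on graphs of bounded degree that reach agreement from every state (Proposition 2). The period-two property fails as well: on a suitable periodic graph with a suitable initial state, an agent follows any prescribed periodic sequence with small error probability at each late time (Proposition 3).

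Only the graph and the initial state are designed. The edges are undirected and unweighted, all agents update at every step, and they share one rule and one noise distribution. Ratchets supply a direction, but they switch at random times, and there is no external clock. The main step is to recover exact timing. A tree of ratchets of depth $L$ can drive $2^L/\mathrm{poly}(L)$ edges, while sharpening its output to a single time step takes only $\exp(O(\log^2L))$ edges per tree. The resulting degree bounds are very large, and our graphs do not satisfy $\eta>1-2/D$.

*Organization:* Section 2 describes the models. Section 3 contains the results and their proofs. Section 4 works out a small example, and Section 5 lists open questions.

## 2. Models on the graphs

### 2.1 System on a graph

Graphs are simple and undirected. The *neighborhood* $N_i$ consists of node $i$ and the nodes adjacent to it, and $D:=\max_i|N_i|$. Each node has a value $x_i(t)=\pm1$, updated by

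$$x_i(t+1)=\operatorname{sign}[v_i(t)+\xi_i(t)],\qquad v_i(t):=\frac1{|N_i|}\sum_{j\in N_i}x_j(t).\tag{1}$$

The noises $\xi_i(t)$, $t\in\mathbb Z$, are independent and uniform on $[-\eta,\eta]$. For $\eta=0$, a tie leaves the value unchanged. For $\eta>0$, ties have probability zero and are ignored, and

$$\mathbf E\operatorname{sign}[v+\xi]=\max\{-1,\min\{1,v/\eta\}\}.\tag{2}$$

Throughout, $s$ denotes $+1$ or $-1$. A set of nodes *equals* $s$ if all its members have value $s$. We use three elementary properties.

- *Boundedness.* If $sv_i(t)\ge\eta$, then $x_i(t+1)=s$. If $sv_i(t)\ge-\eta/2$, then $x_i(t+1)=s$ whenever $s\xi_i(t)>\eta/2$, an event of probability $1/4$.
- *Monotonicity.* With the noise fixed, raising some values cannot lower any later value.
- *Symmetry.* Reversing all values and all noises reverses the trajectory.

### 2.2 Finite graphs and periodic graphs

On a graph with $N$ nodes, we write $+N$ and $-N$ for the two consensus states, as in [1]. They are absorbing when $\eta\le1$. Let $h(x)$ be the probability of reaching $+N$ from the state $x$.

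A *two-dimensional periodic graph* has node set $\mathbb Z^2\times F$ with $F$ finite, finite degrees, and a translation-invariant edge set. It need not be planar.

### 2.3 Majority networks

A *majority network* is a finite or countable set of *cells* joined by directed *wires*. Repeated wires and loops are allowed. Each cell $c$ has an odd number of input wires, and its value $y_c(k+1)$ is the majority of the values on those wires at time $k$. The network is *$b$-bounded* if each cell has at most $b$ incoming and at most $b$ outgoing wires.

## 3. Main results and proofs

We first show that, *for every $\eta\in(0,1)$, the system (1) on an undirected graph can simulate any $b$-bounded majority network with a small probability of local faults.* We then apply this to finite graphs and to periodic graphs.

### 3.1 Simulation of a majority network

Time is divided into *rounds* of length $T$, round $k$ being $[kT,(k+1)T)$. Each cell will be replaced by a graph called its *module*, with designated output nodes. The cell *shows* $s$ in round $k$ if these nodes equal $s$ throughout the round.

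**Proposition 1.** *Fix $\eta\in(0,1)$ and $b\ge1$. There are positive constants $C,\alpha,\Lambda,M_0,n_0$ with the following property. For every positive multiple $M$ of $M_0$ and every $n\ge n_0$, there are a finite connected module and a round length $T$, with $T$ independent of $M$. Any $b$-bounded majority network becomes a graph when each cell is replaced by a copy of the module and each wire by a fixed pattern of edges.*

*For each cell $c$ and each $k\ge-1$ there are two events, a fault and a stall at $(c,k)$, of probabilities at most $Cn^2Me^{-\alpha M}$ and $CnM^2e^{-\alpha n}$. They depend only on the noise in the module of $c$ during rounds $k$ and $k+1$. The following hold for $k\ge0$.*

*i) If more than half of the input wires of $c$ come from cells showing $s$ in round $k$, and there is no fault at $(c,k)$, then $c$ shows $s$ in round $k+1$. If the module equals $s$ at time $0$ and there is no fault at $(c,-1)$, then $c$ shows $s$ in round $0$.*

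*ii) If all inputs of $c$ show $s$ in rounds $k$ and $k+1$, and there is no fault or stall at $(c,k)$ or $(c,k+1)$, then the whole module equals $s$ at time $(k+2)T$.*

*iii) If the module of $c$ and all modules at most $\Lambda$ wires upstream of it equal $s$ at time $kT$, then the module of $c$ equals $s$ throughout $[kT,(k+1)T]$.*

The module is assembled from the components below. Every node has designated *input neighbors*. Its neighbors outside the component that are not inputs form its *load*. Unless a load is prescribed, statements about a component hold whatever values the load takes.

**Ratchet.** Let $m:=\lceil2/\eta\rceil$. A ratchet has layers $X_1,\dots,X_J$, where $J$ is even, $|X_{2j}|=m$ and $|X_{2j+1}|=m+j$. It reads an outside *input set* $X_0$ of $m$ nodes. Each $X_j$ is completely joined to $X_{j-1}$, which supplies its input neighbors. Each node of $X_J$ may have a load of at most $2m$ nodes, and there are no other edges. We fix $J$ so large that

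$$\frac{|X_{J-1}|-2m-1}{|X_{J-1}|+2m+1}\ge\eta.\tag{3}$$

Put $\rho:=4^{-J(|X_1|+\dots+|X_J|)}$.

**Constants.** Let $\gamma:=\eta^{-1/3}>1$. For an integer $L\ge2$, put

$$H:=L^4,\quad R:=L^7,\quad Q:=4H,\quad \delta:=\frac1{16Q},\quad K:=\Big\lceil\frac{4\gamma}{(\gamma-1)\delta}\Big\rceil.$$

Let $\ell\ge3$ be the least odd integer with $\gamma^\ell\delta\ge1$, and let $g:=2Qm^2K^{2\ell-1}$. Since $K=O(L^4)$ and $\ell=O(\log L)$, we have $g=\exp(O(\log^2L))$. We may therefore fix $L$ so large that

$$\delta\le\min\Big\{\frac1b,\frac13,\frac\eta2\Big\},\qquad \frac{2^L-g-1}{2^L+g+1}\ge\eta,\qquad 2^{-L}\Big(1+\frac{Hg}\eta\Big)\le\delta,\tag{4}$$

$$(L+1)JL^2<H,\quad (H+L+1)JL^2<R,\quad (H+L+1)2^L(1-\rho)^{L^2}\le2^{-L}.\tag{5}$$

**Amplifier.** A *fast amplifier* is a complete binary tree of ratchets with $2^L$ leaves, together with one more node, the *hub*. Each ratchet other than the root reads the last layer of its parent. The input neighbors of the hub are one node from the last layer of each leaf, and the hub has a load of $g$ nodes. A *slow amplifier* has in addition a chain of $H$ ratchets in front of the root.

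**Bank.** A bank consists of $(1-w)Q$ fast and $wQ$ slow amplifiers with a common input set, where $w$ is given by Lemma 2. In its *test run*, the bank equals $-1$ at time $0$, the loads are held at $-1$, and the input is $+1$ during $[0,T)$ and $-1$ afterwards.

**Comparator.** A comparator of width $M$ and depth $\ell'\ge\ell$ has layers $Y_1,\dots,Y_{\ell'}$ with $|Y_j|=MK^{\ell'-j}$. For $j\ge2$, the layer $Y_j$ is completely joined to $Y_{j-1}$, which supplies its input neighbors. Each node of $Y_1$ has at least $MK^{\ell'}$ outside input neighbors. The last layer, of size $M$, is the *port*. Each port node may have a load of at most $M$ nodes, and there are no other edges.

For a comparator node $i$, the non-input members of $N_i$ number at most $2/K$ times the inputs. Hence the average $\bar v_i$ over its input neighbors satisfies

$$|v_i-\bar v_i|\le4/K\le(1-1/\gamma)\delta.\tag{6}$$

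Three lemmas describe these components.

**Lemma 1.** *A ratchet, hub or comparator layer that equals $s$, and whose inputs equal $s$, still equals $s$ at the next step. If the input of an amplifier is held at $s$, then from any initial state the amplifier equals $s$ by time $H$ if fast, and by time $R$ if slow, with probability at least $1-2^{-L}$.*

**Lemma 2.** *There are $w\in\{0,1/Q,\dots,H/Q\}$ and an integer $\tau\in[1,H]$ such that, for every $T\ge R$, the average $Z(t)$ of the hubs of a bank in the test run satisfies*
$$\mathbf EZ(t)\ge2\delta\qquad\text{for }\tau\le t<T+\tau.$$

**Lemma 3.** *There is $\alpha>0$, independent of width and depth, with the following property. For each $t$ there is an event of probability at least $1-2\ell'e^{-\alpha M}$, determined by the noise in the comparator during $[t,t+\ell')$. On this event, if $s\bar v_i(t)\ge\delta$ for all $i\in Y_1$, then the port equals $s$ at time $t+\ell'$.*

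**Proof of Lemma 1:** In the first claim, a node of $X_j$ with $j<J$ has $v_i=s$. A node of $X_J$ has $sv_i\ge\eta$ by (3), and a hub does by (4). A comparator node has $sv_i\ge1/\gamma>\eta$ by (6). The last three bounds need only the inputs to equal $s$.

For $j<J$ we have $|X_{j+1}|\le|X_{j-1}|+1$. So if $X_{j-1}$ equals $s$, every $i\in X_j$ satisfies

$$sv_i\ge\frac{|X_{j-1}|-|X_{j+1}|-1}{|X_{j-1}|+|X_{j+1}|+1}\ge-\frac1m\ge-\frac\eta2.\tag{7}$$

Suppose that the input of a ratchet equals $s$ during a block of $J$ steps. With probability $\rho$, all its noises in the block satisfy $s\xi>\eta/2$. The layers then turn to $s$ one after another, and the ratchet ends the block equal to $s$.

An amplifier has $L+1$ or $H+L+1$ generations, each with at most $2^L$ ratchets. Allot $L^2$ consecutive blocks to each generation in turn, and one step to the hub. A union bound and (5) give the second claim. ∎

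**Proof of Lemma 2:** Start a fast amplifier at $-1$, with input held at $+1$ and load held at $-1$. Let $a(t)$ be the expected value of its hub. The run starts from the lowest state and has constant boundary values, so $a$ is nondecreasing. Also $a(0)=-1$, and $a(H)\ge1/2$ by Lemma 1. In the same situation a slow hub stays at $-1$ up to time $H$, since a change passes at most one ratchet per step.

Put $A_w(t):=(1-w)a(t)-w$. As $w\le1/4$, we have $A_w(0)=-1$ and $A_w(H)\ge1/8\ge4\delta$.

For a given $t$, at most one admissible $w$ has $|A_w(t)|<4\delta$. Indeed, two such values would give $(1+a(t))/Q<8\delta$, that is $a(t)<-1/2$, whereas $a(t)\ge A_w(t)>-4\delta$. There are $H+1$ admissible values and only $H-1$ times strictly between $0$ and $H$. Hence there are $w$ and $\tau\in[1,H]$ with

$$A_w(t)\le-4\delta\ \text{ for }t<\tau,\qquad A_w(t)\ge4\delta\ \text{ for }t\ge\tau.$$

For $\tau\le t\le T$, the test run has $\mathbf EZ(t)\ge A_w(t)\ge4\delta$.

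Now let $t=T+u$ with $0\le u<\tau$. Consider an auxiliary run that equals $+1$ at time $T$ and has input $-1$ and load $+1$ thereafter. By symmetry, its hub average at time $T+u$ has expectation $-A_w(u)\ge4\delta$.

Drive both runs with the same noise, and look at one amplifier. By Lemma 1, its two states differ at time $T$ with probability at most $2^{-L}$. While they coincide, the averages $v_i$ differ only at the hub, and by at most $2g2^{-L}$. The runs thus separate with probability at most $g2^{-L}/\eta$ per step. By (4),

$$\mathbf EZ(T+u)\ge4\delta-2\cdot2^{-L}(1+Hg/\eta)\ge2\delta.\qquad∎$$

**Proof of Lemma 3:** Take $s=+1$ and let $\mu_j:=\min\{1,\gamma^j\delta\}$. Suppose that all $i\in Y_{j+1}$ have $\bar v_i(t+j)\ge\mu_j$. By (6),

$$x_i(t+j+1)\ge\operatorname{sign}[\mu_j/\gamma+\xi_i(t+j)].$$

The variables on the right depend only on the noise. They are independent, with mean $\min\{1,\gamma^2\mu_j\}$ by (2). If this mean is $1$, they all equal $+1$. Otherwise, by Hoeffding's inequality, their average is at least $\gamma\mu_j$ except with probability $\exp(-M(\gamma^2-\gamma)^2\delta^2/2)$. In both cases the average is at least $\mu_{j+1}$.

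Intersect these $\ell'$ events with their mirror images for $s=-1$. Since $\mu_{\ell'}=1$, the lemma follows by induction. ∎

**Proof of Proposition 1:** Let $M_0:=2Qm^2K^\ell$, $n_0:=R$ and $\Delta:=\tau+\ell$. All comparators in this proof have width $M$ and depth $\ell$. The constants $C$ and $\alpha$ may change from line to line.

*Step 1: A repeater with exact delay.* Split a given port into $M/m$ sets of size $m$, and make each the input set of $M/(2Qm)$ banks. This creates $M^2/(2Qm^2)$ banks and puts a load of $M/2$ on each port node. Take a new comparator, and split its first layer into $M/M_0$ groups of $g$ nodes. Join each group completely to the hubs of $MK^\ell$ banks of its own. Every bank is used once, and every hub has load $g$. The banks and the new comparator form a *repeater*.

Fix $t_0$ and $T\ge R$. Perform the test run of each bank from time $t_0$, using the actual noise of that bank. These runs are independent. By Lemma 2 and Hoeffding's inequality, their average over the banks of a given group is at least $\delta$ at a given time in $[t_0+\tau,t_0+\tau+T)$, except with probability $e^{-M\delta^2/2}$.

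If the given port equals $+1$ during $[t_0,t_0+T)$, monotonicity shows that the actual hubs dominate those of the test runs. Apply Lemma 3 at each of the $T$ times, and repeat the argument for $s=-1$. Outside an event of probability at most $CTMe^{-\alpha M}$, we obtain

$$\text{given port}=s\text{ on }[t_0,t_0+T)\ \Longrightarrow\ \text{new port}=s\text{ on }[t_0+\Delta,t_0+\Delta+T).\tag{8}$$

This event depends only on the noise in the repeater during $[t_0,t_0+\Delta+T)$. No assumption is made on the state at time $t_0$.

*Step 2: The module.* The module starts with a comparator, the *gate*. A chain of $n$ repeaters follows, each reading the preceding port. Then come $n'$ generations in which each port is read by two repeaters, where $n'$ is a constant with $2^{n'}\ge bK^{2\ell-1}$. The last $2^{n'}$ ports form the output nodes. Put $T:=\ell+(n+n')\Delta\ge R$.

To realize a wire from $c'$ to $c$, split the first layer of the gate of $c$ into $K^{\ell-1}$ groups of $M$ nodes. Join each group completely to $K^\ell$ previously unused output ports of $c'$. The wire gives each first-layer node $MK^\ell$ input neighbors, and all port loads remain at most $M$. An output port left unused may carry any other load of at most $M$ per node.

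*Step 3: Proof of i).* A fault at $(c,k)$ occurs if the event of Lemma 3 fails for the gate at some time in round $k$, or if the exceptional event of (8) occurs for some repeater. For a repeater at distance $j$ from the gate, we take $t_0=kT+\ell+(j-1)\Delta$. A union bound gives the stated probability.

Under the hypothesis of i), the first layer of the gate has $s\bar v_i\ge1/b\ge\delta$ throughout round $k$. Its port therefore equals $s$ on $[kT+\ell,(k+1)T+\ell)$. Applying (8) $n+n'$ times shifts this interval exactly onto round $k+1$.

For round $0$, prefix a fictitious round $-1$ in which the module starts at $s$ and sees $s$ across all wires. By Lemma 1 it remains equal to $s$ until time $0$, whatever the noise. The same argument then applies with $k=-1$.

*Step 4: Proof of ii).* A stall at $(c,k)$ occurs if, for some $s$, some amplifier of the module is not equal to $s$ at time $(k+1)T-\ell$ when run from $-s$ at time $kT$ with input $s$ and load $-s$. There are at most $CnM^2$ amplifiers, and each has at least $\lfloor n/R\rfloor$ attempts as in Lemma 1. This gives the stated probability.

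Under the hypothesis of ii), Step 3 shows that every port of the module equals $s$ throughout round $k+1$. By monotonicity and Lemma 1, all amplifiers equal $s$ from time $(k+2)T-\ell$ to time $(k+2)T$. During these $\ell$ steps the comparator layers turn to $s$ one after another.

*Step 5: Proof of iii).* By Lemma 1, the value $-s$ can enter a ratchet, hub or comparator layer that equals $s$ only through its inputs. It thus advances downstream by at most one such part per step. Passing from a gate to an output port takes more than $n$ steps. So at most $T/n+1$ wires are crossed in a round, and we may take $\Lambda:=\ell+(1+n')\Delta+1$. ∎

### 3.2 Model with a finite graph

**Proposition 2.** *Fix $\eta\in(0,1)$. There is a constant $D(\eta)$ with the following property. For every language in PSPACE, a polynomial-time algorithm maps each word $\omega$ to a connected graph with $N$ nodes and $D\le D(\eta)$, and a state $x$, such that:*

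*i) the system reaches agreement with probability one from every initial state;*

*ii) $h(x)\ge1-2^{-\sqrt N}$ if $\omega$ is in the language, and $h(x)\le2^{-\sqrt N}$ otherwise.*

*In particular, deciding whether $h(x)>1/2$ is PSPACE-hard. For rational $\eta$ it is PSPACE-complete.*

**Remark 1.** Call $\Phi$ an *invariant* if $\Phi(x(t))$ is a martingale from every initial state. At $\eta=1$, the sum $\sum_i|N_i|x_i$ is one. Under i), every invariant satisfies
$$\Phi(x)=h(x)\Phi(+N)+(1-h(x))\Phi(-N).$$
Thus for $0<\eta<1$, no choice of nonconstant invariants on these graphs can be evaluated in polynomial time, unless P $=$ PSPACE.

We begin with a noiseless network. Its first part is standard [9], [10], and its final override plays the role of the alarm in [10].

**Lemma 4.** *There is an absolute constant $b_0\ge7$ such that, from $\omega$, one can construct in polynomial time a $b_0$-bounded majority network and an initial state with the following properties.*

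*a) All cells equal $s$ from some time $k_0\le2^{\mathrm{poly}(|\omega|)}$ on, where $s=+1$ exactly when $\omega$ is in the language.*

*b) Some cells, called relays, have one input each and form a tree hanging from a cell $u$. Every other cell, including $u$, has seven input wires, four of which come from relays at even depth.*

To protect this network from faults, we use von Neumann's multiplexing with expanders [17], [18]. Let $\kappa:=\min\{1/28,\eta/4\}$. There is an odd $d$ such that, for every square $W$, one can construct in time $\mathrm{poly}(W)$ a $d$-regular multigraph on $W$ vertices whose averaging matrix $P$ has all nontrivial eigenvalues at most $\kappa/\sqrt{8b_0}$ in modulus. To obtain it, add a loop at each vertex of the 8-regular Margulis–Gabber–Galil graph [19, Section 8] and take a fixed power.

For a function $\phi$ on its vertices with values in $[0,1]$ and mean $\bar\phi$, Chebyshev's inequality gives

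$$\big|\{a:P\phi(a)\ge\bar\phi+\kappa\}\big|\le\frac{\bar\phi\,W}{8b_0}.\tag{9}$$

Replace each cell $c$ of Lemma 4 by a *bundle* of $W$ cells $(c,a)$. Replace each wire $c'\to c$ by the wires $(c',a')\to(c,a)$ with $a'$ adjacent to $a$, counted with multiplicity. Apply Proposition 1 with $b:=b_0d$.

Put $\Gamma:=(b+1)^\Lambda$. Choose an integer $j_0\ge2$, and then $\varepsilon\in(0,1/112]$, so that

$$6b\Gamma2^{-j_0}\le\tfrac14,\qquad(2b+1)j_0\Gamma^{j_0}\varepsilon\le\tfrac14.\tag{10}$$

Take $n=M$ so large that a *failure*, meaning a fault or a stall, has probability at most $\varepsilon$. These choices depend only on $\eta$. Call the resulting graph $G$. In the state $x$, every module of the bundle $c$ equals $y_c(0)$.

**Lemma 5.** *On $G$, the system reaches agreement with probability one from every initial state.*

**Lemma 6.** *For a suitable $W$ polynomial in $|\omega|$, the system started from $x$ agrees on $s$ with probability at least $1-2^{-\sqrt N}$.*

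**Proof of Lemma 4:** Take a deterministic polynomial-space machine that decides the language, raises an accept or reject flag, and then keeps its configuration. One step of it is computed by a circuit of polynomial size. Remove negations by carrying each bit together with its complement. Insert copy gates so that fan-in and fan-out are at most two and all input-output paths have equal length. Identify the outputs with the inputs, and initialize each gate with its value on the initial configuration. The input layer then runs through the successive configurations.

An AND or OR gate is the majority of its two inputs and a private constant cell. A copy gate reads one cell three times, and a constant cell reads itself three times. Among the resulting cells are the accept flag and the complement of the reject flag. They have opposite values before some time $k^*\le2^{\mathrm{poly}(|\omega|)}$, and both equal $s$ from then on.

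Add a ring of four copy cells producing the sequence $+,+,-,-,\dots$. Let $u$ take the majority of one ring cell and these two flag cells. With a consistent initial value, $y_u(k)$ follows the four-periodic pattern for $k\le k^*$ and equals $s$ for $k>k^*$. Extend this pattern to negative $k$.

Let $p\ge2$ be the least even integer with $2^p$ at least the number of cells so far. Hang from $u$ a binary tree of relays of depth $p+2$, initialized so that depth $j$ carries $y_u(k-j)$. Give each old cell four extra wires: two from a private relay at depth $p$, and two from a private relay at depth $p+2$.

If $y_u$ has behaved as described up to time $k$, then $y_u(k-p)$ and $y_u(k-p-2)$ cancel when $k-p\le k^*$. At later times they either cancel or both equal $s$. So the extra wires change nothing up to time $k^*$, and afterwards they can only move values toward $s$. By induction and monotonicity, they do not change $y_u$. From time $k^*+p+3$ on, all relays equal $s$, and their four wires outvote the other three. ∎

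**Proof of Lemma 5:** The chain is finite, so it suffices to show that $+N$ or $-N$ can be reached from every state. Suppose that neither can be reached from $z$.

Define maps $U^\pm$ on states by letting $U^+(z)_i=+1$ if and only if $v_i>-\eta$, and $U^-(z)_i=+1$ if and only if $v_i\ge\eta$. Both are transitions of positive probability, both are monotone, and $U^-\le U^+$. By the theorem of Goles and Olivos [3], every orbit of a finite synchronous threshold network with symmetric weights eventually has period at most two. This applies to $U^\pm$.

Let $B^-$ consist of the pairs $(i,t\bmod2)$ such that node $i$ has value $-1$ at all large times of that parity in the $U^+$-orbit of $z$. Define $B^+$ in the same way from the value $+1$ and the $U^-$-orbit. These sets are disjoint, and by assumption both are nonempty.

Let $B$ be either set. It is cohesive in the sense of [20]: if $(i,t)\in B$, then at least a fraction $(1+\eta)/2$ of the $j\in N_i$ have $(j,t+1)\in B$. By (3), (4) and (7), a ratchet node or hub in $B$ has an input neighbor in $B$ at the opposite parity. By (4) and (6), a comparator node in $B$ has at least a fraction $1/2+\eta/4$ of its input neighbors in $B$ at the opposite parity.

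Say that $B$ *holds* a cell at parity $t$ if it contains $(i,t)$ for some $i$ in the port of that cell's gate. Following input neighbors upstream, we see that $B$ holds some cell. An upstream path through a repeater has length $\ell+1$ plus a multiple of $J$, which is even. A path through a gate and across a wire has length $\ell$, which is odd. All wires supply equally many input neighbors. Therefore, if $B$ holds a cell at parity $t$, then at least a fraction $1/2+\eta/4$ of its input wires come from cells held at parity $t+1$.

Let $\beta(c,t)$ be the fraction of the bundle $c$ held at parity $t$. Let $\bar\beta(c,t)$ be the average of $\beta(c',t+1)$ over the wires $c'\to c$. Apply (9) to the average of the corresponding indicator functions. This gives

$$\bar\beta(c,t)\le\tfrac12\ \Longrightarrow\ \beta(c,t)\le\tfrac18\bar\beta(c,t).\tag{11}$$

At a pair maximizing $\beta$, this forces $\bar\beta>1/2$, so some value of $\beta$ exceeds $1/2$. Also, $\beta(c,t)>1/8$ implies $\bar\beta(c,t)>1/2$.

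If $c$ is a relay at depth $j$ with $\beta(c,t)>1/8$, climbing the tree gives $\beta(u,t+j)>1/2$. If $c$ is any other cell with $\beta(c,t)>1/8$, its seven inputs have values of $\beta$ summing to more than $7/2$. One of its four relay wires then has $\beta>1/8$. That relay has even depth, so $\beta(u,t+1)>1/2$.

Thus $\beta(u,t)>1/2$ for some $t$. Taking $c=u$ gives the same for the other parity. This holds for both $B^+$ and $B^-$, so they hold a common cell at a common parity. Each then contains more than half of the layer $Y_{\ell-1}$ of its gate at the opposite parity, which contradicts disjointness. ∎

**Proof of Lemma 6:** Let $\nu$ be the number of bundles, and put $k_1:=k_0+j_0W$. Let $\Omega$ be the event that each bundle has at most $W/56$ failures in each of the rounds $-1,\dots,k_1-1$. Failures in different modules are independent, so

$$\Pr[\Omega^c]\le\nu(k_1+1)\exp(-2W/112^2).\tag{12}$$

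Let $\mathcal E_k$ be the set of cells $(c,a)$ that do not show $y_c(k)$ in round $k$. Call a cell *exposed* in round $k$ if at least a fraction $1/14$ of its input wires come from $\mathcal E_k$. A majority in the network of Lemma 4 comprises at least $4/7$ of the wires, and $4/7-1/14=1/2$. By Proposition 1 i), each member of $\mathcal E_{k+1}$ is therefore exposed or has a failure in round $k$.

Suppose that $\mathcal E_k$ contains at most $W/28$ cells of each bundle. Apply (9) to the average of its indicator functions over the input bundles of $c$. Each bundle then has at most $W/56$ exposed cells. Summing (9) over $c$ shows that there are at most $|\mathcal E_k|/2$ exposed cells in all. By induction, these bounds hold on $\Omega$ for all $k\le k_1$.

It remains to show that the errors die out completely after round $k_0$. For $k\ge k_0$, let $\mathcal D_k$ be the set of cells whose module does not equal $s$ at time $kT$. Fix $k$ with $k+j_0\le k_1$, and let $\mathcal Z$ be the set of cells at most $j_0\Lambda$ wires downstream of $\mathcal D_k$. By Proposition 1 iii), $|\mathcal E_k|\le\Gamma|\mathcal D_k|$, and all modules outside $\mathcal Z$ equal $s$ throughout $[kT,(k+j_0)T]$.

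Let $f$ count the failures in $\mathcal Z$ in rounds $k,\dots,k+j_0-1$. The failure events of these rounds are independent of the state at time $kT$. Hence $\mathbf Ef\le j_0\varepsilon\Gamma^{j_0}\mathbf E|\mathcal D_k|$.

On $\Omega$, the bound on exposed cells gives $|\mathcal E_{k+j}|\le2^{-j}\Gamma|\mathcal D_k|+f$ for $j<j_0$. Proposition 1 ii) then gives

$$|\mathcal D_{k+j_0}|\le b\big(|\mathcal E_{k+j_0-2}|+|\mathcal E_{k+j_0-1}|\big)+f\le6b\Gamma2^{-j_0}|\mathcal D_k|+(2b+1)f.$$

By (10),
$$\mathbf E|\mathcal D_{k+j_0}|\le\tfrac12\mathbf E|\mathcal D_k|+\nu W\Pr[\Omega^c].$$
Iterating $W$ times, we obtain

$$\Pr[\mathcal D_{k_1}\ne\emptyset]\le\nu W\big(2^{-W}+2\Pr[\Omega^c]\big).$$

Here $\nu$ and $\log k_0$ are polynomial in $|\omega|$, and $N=O(\nu W)$. By (12), a sufficiently large polynomial $W$ makes the right side at most $2^{-\sqrt N}$. ∎

**Proof of Proposition 2:** The module is a finite graph depending only on $\eta$. So $G$ has bounded degree and can be built in polynomial time. Lemmas 5 and 6 give i) and ii), and i) implies that $G$ is connected.

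For rational $\eta$, a probabilistic machine can simulate (1) exactly in polynomial space and accept on reaching $+N$. Whether such a machine accepts with probability above $1/2$ is decidable in deterministic polynomial space, with no bound on its running time [21]. ∎

### 3.3 Model with a periodic graph

**Proposition 3.** *i) Let $\eta\in(0,1)$, let $\sigma(t)$ be a periodic sequence of $\pm1$s, and let $\varepsilon>0$. There are a connected two-dimensional periodic graph, a periodic initial state and a node $i$ such that*
$$\Pr[x_i(t)=\sigma(t)]\ge1-\varepsilon\quad\text{for all sufficiently large }t.$$

*ii) Consider any connected two-dimensional periodic graph, any initial state and any node $i$. If $\eta\ge1$, then $\mathbf Ex_i(t+1)-\mathbf Ex_i(t)\to0$. If $\eta=0$, then $x_i(t+2)=x_i(t)$ for all large $t$.*

**Remark 2.** Part ii) is essentially known, and its proof is recalled in the Appendix. It shows that, for a sequence of least period at least three, the conclusion of i) holds for all $\varepsilon$ exactly when $0<\eta<1$.

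We use the following case of Toom's stability theorem [12], [13, Theorem 2].

**Lemma 7 (Toom).** *Mark the points of $\mathbb Z^2\times\{0,1,\dots\}$ independently, each with probability at most $p$. Call $(z,k)$ bad if it is marked, or if $k\ge1$ and at least two of $(z,k-1)$, $(z+e_1,k-1)$, $(z+e_2,k-1)$ are bad. Then $\sup_{z,k}\Pr[(z,k)\text{ is bad}]\to0$ as $p\to0$.*

**Proof of Proposition 3 i):** We may assume that $\sigma$ is nonconstant, with period $q\ge2$. Take cells $(z,j)\in\mathbb Z^2\times\mathbb Z_q$, where $(z,j)$ reads $(z,j+1)$, $(z+e_1,j+1)$ and $(z+e_2,j+1)$. This network is connected. Start with $+1$ at $j=0$ and $-1$ elsewhere. Then $y_{(z,j)}(k)=+1$ exactly when $j+k\equiv0\pmod q$.

Apply Proposition 1 with $b=4$ and $n=n_0$, so that each module has a spare output port and $T$ is fixed. Start each module at the initial value of its cell.

Fix $j$, and follow the cells $(z,j-k)$ in round $k$. Mark $(z,k)$ if there is a fault at $((z,j-k),k-1)$. The marks are independent, because one module recurs only after $q\ge2$ rounds. By Proposition 1 i) and induction, the cell $(z,j-k)$ shows its correct value in round $k$ unless $(z,k)$ is bad.

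Let $y(t):=+1$ if $t\bmod qT\in[0,T)$, and $y(t):=-1$ otherwise. By Lemma 7, the output nodes of $(z,0)$ equal $y(t)$ at time $t$ with probability tending to one as $M\to\infty$, uniformly in $t$.

We now convert $y$ into $\sigma$. Both $y(t-a)$ and $y(t-a+T-1)$ equal $+1$ exactly when $t\equiv a\pmod{qT}$. Hence

$$\sigma(t)=\bigvee_{0\le a<qT,\ \sigma(a)=+1}\big[y(t-a)\wedge y(t-a+T-1)\big].$$

Write this formula as a binary tree. Realize each AND or OR by a comparator of depth $\ell$, whose first-layer nodes take equally many inputs from two preceding ports and from a clique holding the appropriate constant. By boundedness, a clique that is large compared with its loads never changes value.

Realize each leaf by a comparator reading the spare port of $(z,0)$. Choose its depth in $[\ell,\ell+qT)$ so that the total delay to the root is congruent modulo $qT$ to $a$ or to $a-T+1$, as required.

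Choose the widths from the root backwards. Make each port large enough to supply the inputs and bear the load of the next comparator, and make the errors in Lemma 3 sum to at most $\varepsilon/2$. This finite circuit does not depend on $M$. Attach a copy of it at every $z$.

Finally, take $M$ so large that the spare port can feed the circuit, and that the boundedly many values of $y$ needed at a given time are all correct with probability at least $1-\varepsilon/2$. Any node $i$ in the port of the root has the required property. ∎

**Remark 3.** Proposition 1, the hardness in Proposition 2, and Proposition 3 i) hold for any bounded even noise density that is positive on $(-\eta,\eta)$, zero outside $[-\eta,\eta]$, and nonincreasing in $|\xi|$. Replace $1/4$ in the definition of $\rho$ by $\Pr[\xi>\eta/2]$. Replace $1/\eta$ in the last inequality of (4), and in the proof of Lemma 2, by twice the maximum density. In Lemma 3, concavity gives $\mathbf E\operatorname{sign}[v+\xi]\ge\min\{1,v/\eta\}$ for $v\ge0$, which is all that is needed.

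## 4. A numerical example

The modules above are far too large to simulate, but the one-way effect can be checked by hand. Take a path $a,b,c$ and a fourth node $d$ adjacent to all three. Form a chain of such units by joining each $d$ to the node $a$ of the next unit. The neighborhood sizes of $a,b,c,d$ are $4,4,3,5$.

Let $\eta=3/5$. Suppose that all units up to a certain one equal $+1$ and all later units equal $-1$. The last positive node $d$ has $v_d\ge3/5$ whatever happens to its right, so the positive units never change. The first negative node $a$ has $v_a=-1/2$, and it turns to $+1$ with probability
$$\frac{3/5-1/2}{6/5}=\frac1{12}.$$
Once $a$ is positive, $b$ turns with probability $1/12$. Once both are positive, $c$ and $d$ turn with probabilities $2/9$ and $1/3$.

The block of positive units therefore grows to the right and never shrinks. With the signs exchanged, it is again the left side that wins. In the initial state, the voter invariant $\sum_i|N_i|x_i$ has expected increment $4\cdot2/12=2/3$.

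## 5. Conclusions and future work

In this paper, we showed that at every noise level strictly between $0$ and $1$, the model of [1] can simulate directed majority networks on suitably designed undirected graphs. Predicting the agreed value is then PSPACE-hard in the worst case, although it takes polynomial time at both ends of the interval. Oscillations of any period persist on suitable periodic graphs. The threshold $\eta=1$ of [1] is thus also a threshold for computational complexity.

Two questions remain open. First, we do not know whether prediction is hard under the condition $1-2/D<\eta<1$ of [1]. There a single dissenting neighbor can always change the next value of a node, so our ratchets and comparators do not work. Second, our construction relies on very unequal degrees. It would be interesting to know whether Propositions 2 and 3 i) hold on regular graphs.

## Appendix

We prove Proposition 3 ii) in two steps.

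*Step 1: $\eta\ge1$.* Let $A$ be the neighborhood averaging matrix. By (2), $\mathbf Ex(t)=\eta^{-t}A^tx(0)$, which tends to zero if $\eta>1$. For $\eta=1$, write $A=D^{-1}I+(1-D^{-1})A'$ with $A'$ stochastic, and expand the powers. Each coordinate of $(A^{t+1}-A^t)x(0)$ is at most twice the total variation distance between the binomial laws with parameters $(t+1,1-D^{-1})$ and $(t,1-D^{-1})$ in modulus. This distance tends to zero.

*Step 2: $\eta=0$.* We follow [7], [8]. Put $a_{ii}=3/2$, $a_{ij}=1$ for adjacent nodes, and $a_{ij}=0$ otherwise. The update is the sign of $\sum_ja_{ij}x_j$, a sum of modulus at least $1/2$.

Let $|i|$ be the distance from $i$ to a fixed node, and put $w_{ij}:=a_{ij}\theta^{|i|+|j|}$. For $\theta<1$ close to $1$, the sum $\sum_jw_{ij}x_j$ has the same sign as before and modulus at least $\theta^{2|i|}/4$. The graph has polynomial growth, so $\Psi(t):=\sum_{i,j}w_{ij}x_i(t+1)x_j(t)$ is bounded. By symmetry of the weights,

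$$\Psi(t+1)-\Psi(t)=\sum_i\big(x_i(t+2)-x_i(t)\big)\sum_jw_{ij}x_j(t+1)\ge\frac12\sum_{i:\,x_i(t+2)\ne x_i(t)}\theta^{2|i|}.$$

Hence each node has $x_i(t+2)\ne x_i(t)$ for only finitely many $t$. ∎
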